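\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\Hp}{\mathbb H}
\newcommand{\Lap}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\PR}{\mathcal P_R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Estimation of positive jumps under small noise asymptotics:\\
the critical intensity $n(\log n)^3$ and the exact minimax risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jump-diffusion with small noise, positive jumps and diverging intensity $\lambda$ is observed at $n$ equidistant times. Under a bound on the second moment, we prove that the jump law has a uniformly consistent nonparametric estimator if and only if $\lambda=o(n\log^3n)$. The answer is the same whether the coefficients are known or unknown, and in every neighborhood of every jump law. For known coefficients and $n\log n\ll\lambda\ll n\log^3n$, we find the minimax Wasserstein risk together with its exact constant. At the critical intensity, a bounded continuous function $\chi$ of the jump size has an estimable mean precisely when $t\mapsto\chi(t^2)$ is band-limited to a sharply determined interval.
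\end{abstract}

\noindent\textbf{MSC (2020)} Primary 62M05; Secondary 62G05, 62C20, 60J74

\noindent\textbf{Keywords} small noise asymptotics $\cdot$ diverging intensity $\cdot$ decompounding $\cdot$ exact minimax constant $\cdot$ obstacle problem

\section{Introduction}

The model studied here is the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=a(X_t)\,dt+\varepsilon b(X_t)\,dW_t+\varepsilon c(X_{t-})\,dZ_t,\qquad X_0=x_0,\qquad Z_t=\sum_{i=1}^{N_t}V_i.
\end{equation}
The Wiener process $W$, the Poisson process $N$ of intensity $\lambda$ and the marks $V_i$ are independent, and the marks have a common law $F$ on $[0,\infty)$. The data are $X_{t_k}$ with $t_k=k/n$, $0\le k\le n$. The numbers $\varepsilon$ and $\lambda$ are given, and $F$ is to be estimated.

In the usual small noise asymptotics (see S{\o}rensen and Uchida \cite{SU} for diffusions) the driving processes are fixed, so the number of jumps stays bounded and $F$ cannot be learned. Kobayashi and Shimizu \cite{KS} proposed to remove this obstruction by letting $\lambda\to\infty$. They study a parametric threshold estimator in the manner of Shimizu and Yoshida \cite{SY} when $\lambda^2/n\to0$, with particular attention to positive jumps. Their proposal raises a question: a large intensity supplies jumps, but it also hides them in sums, so for which $\lambda$ can $F$ be estimated at all?

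For $a=b=0$ and $c=1$, this is the decompounding problem of Buchmann and Gr\"ubel \cite{BG} with $\tau=\lambda/n$ jumps per observation on average. Bounded $\tau$ is well understood \cite{vEGS,Co,dBM}, and Duval and Hoffmann \cite{DH} treat a parametric example for all $\tau$. The closest nonparametric results, which do not use positivity, leave a wide gap. Duval and Kappus \cite{DK} obtain consistency up to $\tau$ of about $\frac14\log n$, and Duval \cite{Du} proves impossibility when $\tau$ grows like a power of $n$. One might expect the boundary to be of order $\log n$, since beyond that order every increment contains many jumps.

We show that for positive jumps the boundary is $\tau\asymp\log^3n$ (Theorem \ref{T1}). We then obtain the exact asymptotic minimax risk for $\log n\ll\tau\ll\log^3n$ (Theorem \ref{T2}) and describe what remains estimable on the boundary (Theorem \ref{T3}). To our knowledge, all three results are new even for compound Poisson processes.

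The exponent $3$ arises as follows. The data determine the Laplace transform of $F$ with polynomial accuracy on a half-disc of radius $r\asymp\sqrt{(\log n)/\tau}$. This half-disc contains the image of a whole vertical line under $w\mapsto1/w$. Inversion along that line recovers $E\cos(\xi\sqrt{V_1})$ for $\xi^2$ up to order $r\log n$, and $r\log n\to\infty$ exactly when $\tau=o(\log^3n)$. The sharp constant comes from an obstacle problem in the half-plane.

Some of our tools have close precedents. Fitting a L\'evy model to the empirical characteristic function follows Neumann and Rei{\ss} \cite{NR}, and empirical Laplace transforms are used for decompounding by den Boer and Mandjes \cite{dBM}. Extremal problems for bounded analytic functions yield minimax rates in other problems in \cite{PSW,JPW}. Transition laws of SDEs with jumps are replaced by simpler ones in Cl\'ement \cite{Cl} and Ogihara and Uehara \cite{OU}. The substitution $z=t^2$ is classical in the Stieltjes moment problem. No result of \cite{KS} is used in the proofs.

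Section \ref{S2} fixes the setting and Section \ref{S3} states the theorems. They are proved in Section \ref{S4} and illustrated in Section \ref{S5}. The Appendix contains three analytic lemmas.

\section{Assumptions and notations}\label{S2}

\begin{notation}
A number $R>0$ is fixed throughout.
\begin{enumerate}[label=(N\arabic*)]
\item Put $\tau=\lambda/n$, $L=\log n$, $\Lambda=\log\lambda$ and $\Delta_kX=X_{t_k}-X_{t_{k-1}}$. The flow of $\dot x=a(x)$ at time $1/n$ is $\varphi$. The $L^2$ norm of a random variable is $\|\cdot\|_2$.
\item Laws on $[0,\infty)$ are identified with distribution functions. Put $\bar F=1-F$, $m_s(F)=\int z^s\,dF$ and $\PR=\{F:m_2(F)\le R\}$, with the weak topology. The loss of an estimated function $\hat F$ is
\[
\|\hat F-F\|_{L^1}=\int_0^\infty|\hat F(z)-F(z)|\,dz.
\]
Between two laws this is the Wasserstein distance of order one.
\item Let $\Hp=\{\re w>0\}$, and let $D(x)$ be the closed disc with diameter $[0,x]$. Laplace transforms are denoted by $\Lap$. Thus $\Lap F(w)=\int e^{-wz}dF$ for a law, and $\Lap\bar F(w)=\int_0^\infty e^{-wz}\bar F(z)dz=(1-\Lap F(w))/w$ for its tail. The compound Poisson law $\Pi_F^\tau$ has transform $M_F=\exp\{\tau(\Lap F-1)\}$.
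\item Let $v$ be the least superharmonic majorant of $(1-|w|^2)_+$ on $\Hp$, and put
\[
\kappa=\lim_{s\to+\infty}s\,v(s),\qquad r=\sqrt{\frac{L}{R\tau}},\qquad
\Omega=\sqrt{2\kappa Lr}=\sqrt{2\kappa}\left(\frac{n\log^3n}{R\lambda}\right)^{1/4}.
\]
By Lemma \ref{A1}, the universal constant $\kappa$ exists and lies in $[4/(3\pi),27/32]$.
\end{enumerate}
\end{notation}

\begin{assumption}[Asymptotics]\label{H1}
As $n\to\infty$, we have $\lambda\to\infty$ and $n^{-\beta}\le\varepsilon\le1/\lambda$ for some fixed $\beta<3/2$. We take $\beta\ge5/4$ without loss of generality.
\end{assumption}

\begin{assumption}[Jump laws]\label{H2}
$F$ ranges over a nonempty relatively open subset $\F$ of $\PR$. The case $\F=\PR$ is included.
\end{assumption}

\begin{assumption}[Coefficients]\label{H3}
$(a,b,c)$ belongs to the class $\mathcal C$ of triples whose Lipschitz constants and absolute values at $x_0$ are at most a fixed $C_0$, and which satisfy $c(x_0)=1$.
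\end{assumption}

The last condition only fixes the scale of the marks.

\begin{assumption}[Nondegeneracy]\label{H4}
$c>0$, and either $b\equiv0$ or $b$ is positive and of class $C^2$.
\end{assumption}

\begin{remark}[Localization]\label{loc}
The process $X$ has drift $a+\varepsilon\lambda m_1(F)c$. By Gronwall's inequality, it stays in a compact interval $I$, depending only on $x_0,C_0,R$, as long as its martingale part stays in $[-1,1]$. Compose the coefficients with a smooth $1$-Lipschitz map that is the identity near $I$ and is constant on each side far from $I$. The new martingale part has variance $O(\varepsilon^2\lambda)=O(1/\lambda)$, so the two solutions coincide with probability $1-O(1/\lambda)$. This error is negligible below, because our estimators have bounded loss. We therefore assume that $a,b,c$ are bounded. Under Assumption \ref{H4} we also assume that $b',b''$ are bounded, that $\inf c>0$, and that $b\equiv0$ or $\inf b>0$.
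\end{remark}

\begin{notation}
The proofs also use the following.
\begin{enumerate}[label=(N\arabic*),start=5]
\item $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for finite measures. It is homogeneous and subadditive in the pair $(\mu,\nu)$, and Markov kernels do not increase it.
\item Fix a probability density $k$ that is positive exactly on $(0,1)$, with $\sqrt k\in C^\infty(\R)$. For $0<\varrho\le1$ put $k_\varrho=\varrho^{-1}k(\cdot/\varrho)$. A law is \emph{$\varrho$-smooth} if it equals $G*k_\varrho$ for a law $G$ on $[0,\infty)$.
\item For $d\ge0$ put
\[
f_{F,d}(t)=\sgn(t)e^{-dt^2}\bar F(t^2),\qquad S_{F,d}(\xi)=\int_\R f_{F,d}(t)\sin(\xi t)\,dt.
\]
Then
\begin{equation}\label{sqrt}
\|F-G\|_{L^1}=\int_\R|t|\,|f_{F,0}-f_{G,0}|\,dt,\qquad
\int\cos(\xi\sqrt z)\,dF=1-\frac\xi2S_{F,0}(\xi).
\end{equation}
\end{enumerate}
Constants $C$ do not depend on $n$ or $F\in\PR$, and inequalities are meant for large $n$.
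\end{notation}

\section{Main results}\label{S3}

The minimax risks with known and with unknown coefficients are
\[
\mathcal R_n=\inf_{\hat F}\sup_{F\in\F}E\|\hat F-F\|_{L^1},\qquad
\mathcal R_n^*=\inf_{\hat F}\sup_{(a,b,c)\in\mathcal C}\sup_{F\in\F}E\|\hat F-F\|_{L^1}.
\]
In $\mathcal R_n$, the triple $(a,b,c)$ is an arbitrary fixed one satisfying Assumptions \ref{H3} and \ref{H4}.

\begin{theorem}\label{T1}
Under Assumptions \ref{H1} to \ref{H4}, the following are equivalent:
\[
\text{\rm(i) }\mathcal R_n^*\to0,\qquad\text{\rm(ii) }\mathcal R_n\to0,\qquad\text{\rm(iii) }\frac{\lambda}{n\log^3n}\to0.
\]
Moreover, $\mathcal R_n^*\le C\delta_n$, where $\delta_n=\Lambda^{-1/2}+(\tau/\Lambda^3)^{1/4}$.
\end{theorem}

\begin{theorem}\label{T2}
Under Assumptions \ref{H1} to \ref{H4}, suppose that $\lambda/(n\log n)\to\infty$ and $\lambda/(n\log^3n)\to0$. Then $\mathcal R_n^*\asymp\mathcal R_n$ and
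\[
\mathcal R_n\sim\frac\pi\Omega\sup_{F\in\F}m_{1/2}(F).
\]
In particular, for $\F=\PR$,
\[
\mathcal R_n\sim\pi\sqrt{\frac R{2\kappa}}\left(\frac\lambda{n\log^3n}\right)^{1/4}.
\]
\end{theorem}

\begin{theorem}\label{T3}
Under Assumptions \ref{H1} to \ref{H4}, suppose that the coefficients are known and that $\lambda/(n\log^3n)$ has a limit in $(0,\infty)$. Put $\Omega_\infty=\lim\Omega$. For a bounded continuous $\chi:[0,\infty)\to\R$,
\[
\inf_{\hat\chi}\sup_{F\in\F}E\Big|\hat\chi-\int\chi\,dF\Big|\longrightarrow0
\]
if and only if $t\mapsto\chi(t^2)$ extends from $\R$ to an entire function of exponential type at most $\Omega_\infty$.
\end{theorem}

\begin{remark}
The lower bounds use laws with smooth positive densities on $(0,\infty)$, each of whose moments is bounded in $n$. These laws therefore satisfy the moment and positivity conditions in Assumptions 2.3 and 2.4(ii) of \cite{KS}.
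\end{remark}

\begin{remark}
With unknown coefficients we obtain the order of the risk but not its constant. The bound $C\delta_n$ is not claimed to be sharp when $\lambda=O(n\log n)$. We have no closed form for $\kappa$.
\end{remark}

\section{Proofs}\label{S4}

Assumptions \ref{H1} and \ref{H3} and Remark \ref{loc} are in force whenever $X$ appears.

\subsection{Inequalities}

\begin{lemma}\label{L1}
Let $X$ start at $x$, and put $e=\varepsilon^{-1}(X_{1/n}-\varphi(x))-b(x)W_{1/n}-c(x)Z_{1/n}$. Uniformly in $x$, in $s\le1$ and in the coefficients,
\[
\Big\|\sup_{t\le s}|X_t-x|\Big\|_2\le C(s+\varepsilon\sqrt{\lambda s}),\qquad\|e\|_2\le C\frac{1+\tau}n\le C\sqrt{\frac\tau n}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Doob's inequality and $\varepsilon\lambda\le1$. By Gronwall's inequality, on $[0,1/n]$ the process is within $C\varepsilon(\tau+\sqrt\tau)$ of the deterministic flow in $L^2$. So the drift contributes at most $C(\tau+\sqrt\tau)/n$ to $\|e\|_2$. The integrals of $b(X_t)-b(x)$ and $c(X_{t-})-c(x)$ contribute at most $C(\tau+\sqrt\tau)(n^{-1}+\varepsilon\sqrt\tau)$. Now use $\varepsilon\tau\le1/n$ and $1/n\le\tau\le n$.
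\end{proof}

\begin{lemma}\label{L2}
Under Assumption \ref{H4}, let $\tau\ge1$ and let $F_0,F_1\in\PR$ be $\varrho$-smooth. The corresponding laws $P_0,P_1$ of the data satisfy
\[
H^2(P_0,P_1)\le CnH^2(\Pi^\tau_{F_0},\Pi^\tau_{F_1})+\frac{C\tau^2}{n\varrho^2}.
\]
\end{lemma}

\begin{proof}
Start at $x$ with a $\varrho$-smooth jump law. Put $X'=X_{1/n}$ if $N_{1/n}=0$, and otherwise put
\[
X'=\varphi(x)+\varepsilon b(x)W_{1/n}+\varepsilon c(x)Z_{1/n}.
\]
Since $\{N_{1/n}=0\}=\{Z_{1/n}=0\}$ almost surely, $X'$ is obtained from $Z_{1/n}$ by a kernel that does not depend on the jump law. The squared Hellinger distance of two $n$-step Markov chains with the same starting point is at most $n$ times the supremum of that of their transitions. It is thus enough to show that the laws of $X_{1/n}$ and $X'$ satisfy $H^2\le C\tau^2/(n\varrho)^2$.

On $\{N_{1/n}\ge1\}$, let $T$ be the last jump time in $[0,1/n]$, and write its mark as $V'+y$, where $y$ has density $k_\varrho$. Condition on all driving variables except $y$. Then
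\[
X_{1/n}=\Xi\big(X_{T-}+\varepsilon c(X_{T-})(V'+y)\big),
\]
where $\Xi$ is the flow of the equation without jumps from $T$ to $1/n$. If $b>0$, the coordinate $\int dx/b(x)$ turns that equation into one with additive noise $\varepsilon W$ and bounded Lipschitz drift. Hence, for almost every $z$,
\[
\Xi'(z)=\frac{b(\Xi(z))}{b(z)}\,e^{O(1/n)}=1+O\Big(n^{-1}+\varepsilon\sup_{t\le1/n}|W_t|\Big).
\]
The last estimate also holds if $b\equiv0$.

Regard $g(y)=(X_{1/n}-X')/(\varepsilon c(x))$ as a function on $[0,\varrho]$, and extend it by its endpoint values. Let $l$ be its Lipschitz constant and $s=\sup|g|$; put $l=s=0$ if there is no jump. As $g'=\Xi'c(X_{T-})/c(x)-1$, Lemma \ref{L1} gives $\|l\|_2\le C/n$ and then $\|s\|_2\le C\tau/n$.

Up to a common affine map, the two conditional laws are those of $y$ and $y+g(y)$. If $l\le1/2$, their Hellinger distance is
\[
\Big\|\sqrt{k_\varrho(\cdot+g)(1+g')}-\sqrt{k_\varrho}\Big\|_{L^2}
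\le Cl+s\int_0^1\big\|(\sqrt{k_\varrho})'(\cdot+ug)\big\|_{L^2}du\le C(l+s/\varrho),
\]
because the maps $y\mapsto y+ug(y)$ have derivative at least $1/2$. The bound is trivial if $l>1/2$. Square it and take expectations, using the convexity of $H^2$.
\end{proof}

The next inequality converts information near $w=0$ into information on a long interval of frequencies.

\begin{lemma}\label{L3}
For $F,G\in\PR$, $d\ge0$, $\theta\in\R$, $B>0$ and $p_0\ge1$,
\begin{equation}\label{inv}
\sup_{0<\xi\le B}\left|\frac{S_{F,d}(\xi)-S_{G,d}(\xi)}\xi-\theta\right|
\le Ce^{p_0}\sup_{w\in D(B^2/(4p_0))}\big|\Lap(\bar F-\bar G)(d+w)-\theta\big|.
\end{equation}
\end{lemma}

\begin{proof}
Laplace's formula $(2\pi i)^{-1}\int_{\re p=p_0}e^pp^{-s}dp=1/\Gamma(s)$, $s>1$, applied termwise, gives
\[
\frac{\sin(\xi\sqrt z)}{\xi\sqrt z}=\frac{\Gamma(3/2)}{2\pi i}\int_{\re p=p_0}e^pp^{-3/2}e^{-\xi^2z/(4p)}\,dp.
\]
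Integrate against $e^{-dz}(\bar F-\bar G)(z)\,dz$, and subtract $\theta$ times the identity at $z=0$. The left side becomes the expression in \eqref{inv}. On the right, $\xi^2/(4p)$ lies in the stated disc and $\int|p|^{-3/2}|dp|\le C$.
\end{proof}

Call $J$ a \emph{kernel} if it is an even real Schwartz function with integral one and spectrum in $[-1,1]$. Put $J_B=BJ(B\,\cdot)$ and $\Upsilon_J(t)=1_{\{t\ge0\}}-\int_{-\infty}^tJ$.

\begin{lemma}\label{L4}
Fix a kernel $J$, and let $B\ge1$ and $f=f_{F,d}$. Then
\begin{equation}\label{bias}
\int|t|\,|f-f*J_B|\,dt\le\frac{2\|\Upsilon_J\|_{L^1}m_{1/2}(F)}B+\frac C{B^2},\qquad
\int t^2|f-f*J_B|\,dt\le\frac CB.
\end{equation}
If the left side of \eqref{inv} is at most $B^{-6}$ for some $\theta$, then
\begin{equation}\label{low}
\int_{|t|\le B}|t|\,|(f_{F,d}-f_{G,d})*J_B|\,dt\le CB^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $f-f*J_B=f'*\Upsilon_J(B\,\cdot)$. The function $f$ is monotone on each half-line, so the measure $|f'|$ has mass at most $4$, first absolute moment at most $2m_{1/2}(F)$ and second moment at most $2m_1(F)$. This proves \eqref{bias}.

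It also gives $|S_{F,d}(B)|\le4/B$, so the hypothesis implies $|\theta|\le9B^{-2}$. By Fourier inversion, $(f_{F,d}-f_{G,d})*J_B=-\theta J_B'+O(B^{-4})$ uniformly. Since $\int|t||J_B'|\,dt$ does not depend on $B$, \eqref{low} follows.
\end{proof}

\subsection{Limit theorems}

To \emph{select} a law satisfying an open condition means to take the first member of a fixed dense sequence in $\PR$ that satisfies it, or the point mass at $0$ if there is none.

\begin{lemma}\label{L5}
There is a $\PR$-valued estimator $\tilde F$ such that, uniformly over $\mathcal C$, $F\in\PR$ and $T\ge0$,
\[
E\int_{T^2}^\infty|\tilde F-F|\,dz\le\frac{C\delta_n}{1+T}+C\delta_n^2.
\]
\end{lemma}

\begin{proof}
We may assume that $\delta_n$ is small, so that $\tau\le\Lambda^3$.

\emph{Step 1: removing the coefficients.} Put $\ell=\lceil n^{3/2-\beta}\rceil$, $m=\lceil n/\sqrt\lambda\rceil$ and $3\eta=(3/2-\beta)/\beta\le1/5$. Write $\langle\cdot\rangle$ for the average over $\ell<k\le\ell+m$, and define
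\[
Y_k=\frac1\varepsilon\Big(\Delta_kX-\frac1\ell\sum_{j=k-\ell}^{k-1}\Delta_jX\Big),\qquad
\hat\Phi(u)=\big\langle e^{iu(Y_k-\langle Y\rangle)}\big\rangle.
\]
Let $\psi_F(u)=\int(e^{iuz}-1-iuz)\,dF$ and $\Phi_F=e^{\tau\psi_F}$. We claim that
\begin{equation}\label{ecf}
E\sup_{|u|\le1}|\hat\Phi(u)-\Phi_F(u)|\le C\tau\lambda^{-3\eta}.
\end{equation}

By Lemma \ref{L1}, $\varepsilon^{-1}\Delta_kX=g(X_{t_{k-1}})+\zeta_k+e_k$ with $\|e_k\|_2\le C\sqrt{\tau/n}$. Here the function $g(x)=(\varphi(x)-x)/\varepsilon+\tau m_1(F)c(x)$ has Lipschitz constant at most $C/(n\varepsilon)$, and
\[
\zeta_k=b(X_{t_{k-1}})\Delta_kW+c(X_{t_{k-1}})(\Delta_kZ-\tau m_1(F))
\]
are martingale differences with variance at most $C\tau$. Thus $Y_k=d_k+\zeta_k+e_k$, where $d_k$ is known at time $t_{k-1}$ and
\[
\|d_k\|_2\le\frac C{n\varepsilon}\Big(\frac\ell n+\varepsilon\sqrt{\tau\ell}\Big)+C\sqrt{\frac\tau\ell}\le C\Big(\frac1{\sqrt n}+\sqrt{\frac\tau\ell}\Big).
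\]
Let $\Phi_k$ be the conditional characteristic function of $\zeta_k$. For $|u|\le1$,
\[
\hat\Phi(u)=\big\langle e^{iu(d_k-\langle d\rangle)}\Phi_k(u)\big\rangle+e^{-iu\langle d\rangle}U(u)+O\big(|\langle\zeta\rangle|+\langle|e|\rangle\big),
\]
where $U(u)=\langle e^{iud_k}(e^{iu\zeta_k}-\Phi_k(u))\rangle$. We have $U(0)=0$, and $U'(u)$ is an average of martingale differences with variance at most $C\tau$. So the last two terms have expected supremum at most $C\sqrt{\tau/m}\le C\tau\lambda^{-1/4}$. For the first term, use
\[
|\Phi_k-\Phi_F|\le C\big(n^{-1}+\tau|c(X_{t_{k-1}})-1|\big),\qquad
\big|\langle e^{iu(d_k-\langle d\rangle)}\rangle-1\big|\le\langle d^2\rangle.
\]
Since $t_{k-1}\le C\lambda^{-1/2}$, the expectations of these bounds are at most $C\tau(\lambda^{-1/2}+\ell^{-1})$. As $\lambda\le n^\beta$, this proves \eqref{ecf}.

\emph{Step 2: inversion.} Select $\tilde F=G$ with $\sup_{|u|\le1}|\hat\Phi-\Phi_G|<\tau\lambda^{-2\eta}$. The true law satisfies this condition outside an event of probability $C\lambda^{-\eta}\le C\delta_n^2$, which we discard. For $|u|\le r_0:=\min\{1,\sqrt{2\eta\Lambda/(R\tau)}\}$ we have $|\Phi_F(u)|\ge\lambda^{-\eta}$. Taking the continuous logarithm of $\Phi_G/\Phi_F$ from $u=0$ gives $|\psi_F-\psi_G|\le4\lambda^{-\eta}$ there.

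Put $\theta=m_1(F)-m_1(G)$ and $Q=\Lap(\bar F-\bar G)-\theta$. This function is bounded on $\overline\Hp$, and
\[
-wQ(w)=\int(e^{-wz}-1+wz)\,d(F-G).
\]
Hence $|Q(iu)|\le\min\{R|u|,4\lambda^{-\eta}/|u|\}\le C\lambda^{-\eta/2}$ for $|u|\le r_0$. The segment $[-ir_0,ir_0]$ has harmonic measure at least $1/2$ from every point of $\Hp$ with $|w|\le r_0$. The two-constants theorem therefore gives $|Q|\le C\lambda^{-\eta/4}$ on $D(r_0)$.

Apply Lemma \ref{L3} with $d=0$, $p_0=\eta\Lambda/8$ and $B^2=4p_0r_0$. Then $B\asymp1/\delta_n$, and the left side of \eqref{inv} is at most $C\lambda^{-\eta/8}\le B^{-6}$. The result follows from \eqref{sqrt}, \eqref{bias}, \eqref{low} and $\int_{B^2}^\infty(\bar F+\bar G)\,dz\le2R/B^2$.
\end{proof}

In the rest of this subsection we suppose that
\begin{equation}\label{range}
\tau/L\to\infty,\qquad\tau=O(L^3).
\end{equation}
Then $r\to0$, $1/r=O(L)$ and $C^{-1}\le\Omega\le C\sqrt L$.

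\begin{lemma}\label{L6}
Under Assumption \ref{H4}, let $a,c$ be known and fix $\rho\in(0,1)$. There are a $\PR$-valued estimator $\hat G$, numbers $d=d_n\to0$ and $\delta>0$ such that, for every $F\in\PR$, with probability at least $1-n^{-\delta}$,
\[
\sup_{0<\xi\le\rho^3\Omega}\xi^{-1}|S_{F,d}(\xi)-S_{\hat G,d}(\xi)|\le n^{-\delta}.
\]
\end{lemma}

\begin{proof}
Put $Y_k=(X_{t_k}-\varphi(X_{t_{k-1}}))/(\varepsilon c(X_{t_{k-1}}))$ and $\hat M(w)=n^{-1}\sum_ke^{-wY_k}$. By Lemma \ref{L1}, $Y_k-\Delta_kZ$ is a bounded multiple of $\Delta_kW$ plus a term of $L^2$ norm at most $C\tau/n$. So its $L^2$ norm is at most $Cn^{-1/2}$, and the event $\mathcal E=\{\max_k|Y_k-\Delta_kZ|\le1\}$ has probability at least $1-C\tau^2/n$. For $w\in\overline\Hp$,
\[
\frac{E|e^{-rw\Delta_kZ}|^2}{|M_F(rw)|^2}=\exp\Big(\tau\int|1-e^{-rwz}|^2dF\Big)\le n^{|w|^2}.
\]
On $\mathcal E$ and for $|w|\le1$, we also have $|e^{-rwY_k}-e^{-rw\Delta_kZ}|\le C|Y_k-\Delta_kZ||e^{-rw\Delta_kZ}|$. The Cauchy--Schwarz inequality and the independence of the $\Delta_kZ$ give
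\[
E\Big[1_{\mathcal E}\Big|\frac{\hat M(rw)}{M_F(rw)}-1\Big|\Big]\le Cn^{-(1-|w|^2)/2}\qquad(w\in\overline\Hp,\ |w|\le1).
\]
Write $w'=r(w+1/L)$, and select $\hat G=G$ such that
\begin{equation}\label{fit}
\Big|\frac{\hat M(w')}{M_G(w')}-1\Big|<\frac1{10}n^{-(\rho^2-|w|^2)/2}\qquad(w\in\overline\Hp,\ |w|\le\rho).
\end{equation}
Apply the mean value inequality on the discs of radius $1/L$ about $w+1/L$, on which $n^{|w|^2}$ varies by a bounded factor. With Markov's inequality, it shows that $F$ violates \eqref{fit} on $\mathcal E$ with probability at most $CL^2n^{-(1-\rho^2)/2}$.

Suppose that both $F$ and $G$ satisfy \eqref{fit}. On that half-disc, $\tau(\Lap F-\Lap G)(w')$ is the principal logarithm of $M_F(w')/M_G(w')$, because both are continuous and are real for real $w$. Together with $|\Lap F-\Lap G|\le2$, this gives
\[
-\frac2L\log\frac{|(\Lap F-\Lap G)(w')|}2\ge(\rho^2-|w|^2)_+\qquad(w\in\Hp).
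\]
The left side is superharmonic or identically infinite, so it is at least $\rho^2v(w/\rho)$. By Lemma \ref{A1}, this is at least $\rho^4\kappa\re(1/w)$ for $\re w\ge s_0$, with some constant $s_0\ge1$.

Fix $x$ with $x/(s_0+x)\ge\rho$, and put $d=r(s_0+1/L)$. On $s_0+D(x)\subset D(s_0+x)$ we have $\re(1/w)\ge\rho/x$. Therefore
\[
|\Lap(\bar F-\bar G)(d+w)|\le\frac2d\exp\Big(-\frac{\rho^5\kappa L}{2x}\Big)\qquad(w\in D(rx)).
\]
Apply Lemma \ref{L3} with $\theta=0$, $p_0=\rho^6\kappa L/(2x)$ and $B^2=4p_0rx=\rho^6\Omega^2$.
\end{proof}

We now show that frequencies above $\Omega$ are lost. A \emph{wave} is a sequence of functions
\[
h_0(z)=z^{-1/2}\int\cos\big((\xi_n+y)\sqrt z\big)\vartheta(y)\,dy\qquad(z>0),
\]
where $\vartheta\in C_c^\infty(\R)$ is real and fixed, $\int\vartheta=0$, and $\xi_n+y\ge(1+\delta_0)\Omega$ on its support for some $\delta_0>0$. All integer moments $\int z^jh_0\,dz$, $j\ge0$, of a wave vanish.

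\begin{lemma}\label{L7}
Let $h_0$ be a finite sum of waves. There are $R'\in(0,R)$, $\delta>0$ and real functions $h=h_n$ on $(0,\infty)$ such that $\int h=0$, $\int(1+z)^j|h-h_0|\,dz\to0$ for every $j$, and
\begin{equation}\label{small}
|\Lap h(w)|\le Cn^{-1/2-\delta}e^{\tau R'|w|^2/2}\qquad(w\in\overline\Hp).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one wave. Choose $\kappa'>\kappa$ and $R'<R$ with $\kappa'\sqrt{R/R'}<(1+\delta_0)^2\kappa$, and take $\Theta,k,a_\Theta$ from Lemma \ref{A2}. Put
\[
r'=\sqrt{L/(R'\tau)},\qquad q=\lceil L/(2k)\rceil,\qquad A=qa_\Theta r'.
\]
Then $A\asymp\Omega^2$ and $4A\le(1+\delta_0)^2\Omega^2$, and $\Theta(w/r')^q$ obeys the bound \eqref{small}.

The substitution $z=t^2$ gives
\[
\Lap h_0(w)=\sqrt{\pi/w}\int e^{-(\xi_n+y)^2/(4w)}\vartheta(y)\,dy.
\]
The $j$th derivative is given by the same formula with $\vartheta^{(2j)}$ in place of $\vartheta$. Integrating by parts $l$ times in $y$, we get
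\begin{equation}\label{wave}
|e^{A/w}(\Lap h_0)^{(j)}(w)|\le C_{j,l}|w|^{-1/2}(|w|/\Omega)^l\qquad(w\in\overline\Hp\setminus\{0\},\ j,l\ge0).
\end{equation}
In particular $e^{A/w}\Lap h_0(w)$ is uniformly bounded. Also $|h_0(t^2)|\le t^{-1}|\int e^{ity}\vartheta(y)dy|$, so $\int\vartheta=0$ implies $\|(1+z)^jh_0\|_{L^2}\le C_j$.

Let $m(w)=e^{A/w}\Theta(w/r')^q$, so that $|m|\le1$ on the imaginary axis. The function $m\Lap h_0$ is bounded and analytic in $\Hp$, is real for real $w$, and has square integrable boundary values. It thus lies in the Hardy space of exponent two. By the Paley--Wiener theorem, it equals $\Lap h$ for a real $h\in L^2(0,\infty)$, and \eqref{small} holds.

Write $\Gamma_u=1+\Omega/|u|$, so that $1/|u|\le C\Gamma_u$. We claim that
\begin{equation}\label{mult}
|(m-1)^{(j)}(iu)|\le C_jr\Gamma_u^{3j+2}.
\end{equation}
For $|u|\ge C_1r$ with $C_1$ large, $m=e^\phi$ with $\phi=A/w+q\log\Theta(w/r')$. The terms in $1/w$ cancel, so $|\phi^{(j)}(iu)|\le C_jqr^2|u|^{-j-2}\le C_jr\Gamma_u^{j+2}$. As $\re\phi(iu)\le0$, \eqref{mult} follows. For $|u|\le C_1r$,
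\[
|m^{(j)}(iu)|\le C_j\big(A/u^2+1/|u|+q/r\big)^j\le C_j\Gamma_u^{2j}\qquad\text{and}\qquad1\le Cr\Gamma_u,
\]
which again gives \eqref{mult}.

Combine \eqref{mult} with \eqref{wave} for $|u|\le\Omega$, and with Plancherel's theorem for $|u|>\Omega$. We find that $(m-1)\Lap h_0$ is smooth on the axis, vanishes at $0$, and has each derivative of $L^2$ norm $O(r)$. Hence $\|(1+z)^j(h-h_0)\|_{L^2}=O(r)$ for every $j$, which proves the remaining assertions.
\end{proof}

\begin{lemma}\label{L8}
Let $G_0,G_1$ be sequences of laws with each moment bounded and $m_2(G_i)=R$, such that $G_1-G_0$ has a density $h_0$ that is a finite sum of waves. Let $G_*$ be the exponential law with second moment $R/2$, and put $\varrho=L^{-2}$. For every small fixed $\gamma>0$ there are $\varrho$-smooth $F_0,F_1\in\PR$, with each moment bounded, such that
\begin{equation}\label{close}
F_i=\big((1-\gamma)G_i+\gamma G_*\big)*k_\varrho+o(1)\quad\text{in total variation},
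\end{equation}
and $H^2(\Pi_{F_0}^\tau,\Pi_{F_1}^\tau)=o(1/n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the laws.} Take $h,R',\delta$ from Lemma \ref{L7}, and let $(1-\gamma)R>R'$. The measures $G_0+(h-h_0)^-dz$ and $G_1+(h-h_0)^+dz$ have the same mass $1+o(1)$ and differ by $h\,dz$. Normalize them to laws $G_0',G_1'$, and put
\[
F_i'=\big((1-\gamma)G_i'+\gamma G_*\big)*k_\varrho.
\]
The $j$th moment of $\Pi^\tau_{F_i'}$ is at most $C_j\tau^j$ for every $j$. So there is $T=n^{o(1)}$, with $T\ge L$, such that $\Pi^\tau_{F_i'}((T,\infty))\le n^{-2}$.

Put $\alpha=\exp(-\sqrt{L\log T})$. Then $\alpha=n^{-o(1)}$ and $\alpha T^j\to0$ for every $j$. Let $U$ be the exponential law of mean $T$ convolved with $k_\varrho$, and define
\[
\tau'=\tau-\alpha,\qquad F_i=(\tau'F_i'+\alpha U)/\tau,\qquad\Pi_i=\Pi^{\tau'}_{F_i'}.
\]
The laws $F_i$ satisfy \eqref{close}, have bounded moments, and have $m_2(F_i)\to(1-\gamma/2)R$. Moreover, $\Pi^\tau_{F_i}=\Pi_i*\Pi_U^\alpha$.

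\emph{Step 2: a pointwise bound.} The atoms of $\Pi_0,\Pi_1$ at zero agree, so $\Pi_1-\Pi_0$ has a density $\Delta$. Let $M_i=\Lap\Pi_i$, and let $\mu$ and $\sigma^2\ge\tau R'$ be the mean and variance of $\Pi_0$. For $0\le s\le\sqrt{L/2}/\sigma$, \eqref{small} gives $|\Lap h(s)|\le Cn^{-1/4}$, and hence
\[
\max_iM_i(s)\le2M_0(s)\le2e^{-\mu s+\sigma^2s^2/2}.
\]
Since $s\to0$ uniformly, there are constants $u_0,c_0>0$ such that
\[
-\log\frac{|M_i(s+iu)|}{M_i(s)}=\tau'\int e^{-sz}(1-\cos uz)\,dF_i'\ge
\begin{cases}\tau R'u^2/2,&|u|\le u_0,\\c_0\tau,&|u|>u_0.\end{cases}
\]
The first case follows from Taylor's formula and the bounded moments, and the second from the component $\gamma G_*$.

Now $|M_1-M_0|\le\tau|\Lap(F_1'-F_0')|\max_i|M_i|$. Invert the Laplace transform on $\re w=s$. Use \eqref{small} for $|u|\le u_0$. For $|u|>u_0$, use $\int|\Lap k_\varrho(s+iu)|du\le C/\varrho$ and $\tau/L\to\infty$. This gives
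\[
|\Delta(\mu-\sigma y)|\le C\tau n^{-1/2-\delta}e^{-\sigma sy+\sigma^2s^2}.
\]
With $\sigma s=\frac12\min\{y_+,\sqrt{2L}\}$, the exponential is at most $\exp(-\frac14\min\{y_+^2,2L\})$.

On the other hand, uniformly in $0\le y\le\sqrt{2L}$,
\[
\Pi_0([0,\mu-\sigma y-1])\ge n^{-o(1)}e^{-y^2/2}.
\]
To see this, fix a small $\eta>0$ and tilt $\Pi_0$ by $e^{-sx}$, with $\sigma s=y+2\eta\sqrt L$. The tilted law has mean $\mu-\sigma^2s+o(\sigma\sqrt L)$ and variance at most $\sigma^2$. It thus gives mass at least $1/2$ to the set where $(\mu-x)/\sigma-y\in[\eta\sqrt L,3\eta\sqrt L]$. Since $\log M_0(s)=-\mu s+\sigma^2s^2/2+o(L)$, this set has $\Pi_0$-mass at least $\exp(-y^2/2-C\eta L)$.

Combining the two estimates, we obtain, for almost every $x$,
\begin{equation}\label{point}
|\Delta(x)|\le n^{-(1+\delta)/2}\big(\Pi_0([0,x-1])+1/n\big)^{1/2}.
\end{equation}

\emph{Step 3: the Hellinger distance.} For $0<\alpha'\le1$, consider the measures $\Pi_i+\alpha'\Pi_i*U$. Restricting $\Pi_i$ to $[0,T]$ changes each of them by mass at most $2n^{-2}$. After this restriction the atoms still agree; let $p_0,p_1$ be the densities of the remaining parts.

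The density of $U$ lies between $T^{-1}e^{-x/T}1_{\{x\ge1\}}$ and $3T^{-1}e^{-x/T}$. With $P(x)=\Pi_0([0,(x-1)\wedge T])$, \eqref{point} therefore yields
\[
p_0(x)\ge\frac{\alpha'}Te^{-x/T}P(x),\qquad|p_1-p_0|(x)\le Cn^{-(1+\delta)/2}e^{-x/T}(P(x)+1/n)^{1/2}.
\]
Bound $(\sqrt{p_1}-\sqrt{p_0})^2$ by $|p_1-p_0|$ where $P\le1/n$, and by $(p_1-p_0)^2/p_0$ elsewhere. Then
\[
H^2(\Pi_0+\alpha'\Pi_0*U,\ \Pi_1+\alpha'\Pi_1*U)\le CT^2n^{-1-\delta/2}/\alpha'+Cn^{-2}.
\]
Finally,
\[
\Pi^\tau_{F_i}=e^{-\alpha}\sum_{j\ge0}\frac{\alpha^{2j}}{(2j)!}\,U^{*2j}*\Big(\Pi_i+\frac\alpha{2j+1}\Pi_i*U\Big).
\]
By (N5), $H^2(\Pi^\tau_{F_0},\Pi^\tau_{F_1})\le CT^2n^{-1-\delta/2}/\alpha+Cn^{-2}=o(1/n)$.
\end{proof}

\begin{remark}\label{fixed}
Let $h_0\ne0$ be a wave that does not depend on $n$. There are fixed $G_0,G_1\in\F$ as in Lemma \ref{L8} whose difference is a positive multiple of $h_0$. Indeed, take a finitely supported $G\in\F$ with $m_2(G)<R$, and mix it with a small multiple of $h_0^-$ or of $h_0^+$; these two functions have equal moments. Then mix in one common atom of small mass, placed so that the second moments become $R$. For small $\gamma$ and large $n$, the resulting $F_0,F_1$ belong to $\F$, and $F_1-F_0$ converges in total variation to a positive multiple of $h_0$.
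\end{remark}

\subsection{Proof of main results}

We use the two-point bound: if $H(P_0,P_1)\to0$, the minimax risk is at least $1/2-o(1)$ times the distance between the two targets.

\subsubsection{Proof of Theorem \ref{T1}}

Lemma \ref{L5} with $T=0$ gives $\mathcal R_n^*\le C\delta_n$. Since $\Lambda\ge L$ whenever $\tau\ge1$, (iii) implies (i). Clearly (i) implies (ii).

If (iii) fails, pass to a subsequence on which $\tau/L^3$ is bounded away from zero, and put $j=\lceil\tau/L^3\rceil$. Lemma \ref{L8} concerns compound Poisson laws only, so we may apply it with $(n^2,\tau/j)$ in place of $(n,\tau)$. For this pair \eqref{range} holds and $\Omega$ is bounded, so a fixed nonzero wave exists. Remark \ref{fixed} gives $F_0,F_1\in\F$ at a distance bounded away from zero, and
\[
H^2(\Pi_{F_0}^\tau,\Pi_{F_1}^\tau)\le jH^2(\Pi_{F_0}^{\tau/j},\Pi_{F_1}^{\tau/j})=o(1/n).
\]
These laws are $(2L)^{-2}$-smooth, and $\tau^2/n\le n^{2\beta-3}$. Lemma \ref{L2} gives $H(P_0,P_1)\to0$, so (ii) fails.\qed

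\subsubsection{Proof of Theorem \ref{T2}}

Here $\Omega\to\infty$ and $\delta_n\asymp1/\Omega$.

\emph{Upper bound.} Fix $\rho\in(0,1)$, $T>0$ and a kernel $J$. Take $\hat G,d$ from Lemma \ref{L6} and $\tilde F$ from Lemma \ref{L5}. Put $B=\rho^3\Omega$, and define
\[
\hat F(t^2)=\begin{cases}1-e^{dt^2}(f_{\hat G,d}*J_B)(t),&0\le t\le T,\\\tilde F(t^2),&t>T.\end{cases}
\]
Lemmas \ref{L4} and \ref{L6} control the first part, and Lemma \ref{L5} the second. Uniformly in $F\in\PR$,
\[
E\|\hat F-F\|_{L^1}\le e^{dT^2}\frac{2\|\Upsilon_J\|_{L^1}m_{1/2}(F)}{\rho^3\Omega}+\frac C{(1+T)\Omega}+o(1/\Omega),
\]
where $C$ does not depend on $\rho,T,J$. Multiply by $\Omega$ and let $n\to\infty$. Then let $T\to\infty$, $\rho\to1$ and, by Lemma \ref{A3}, $\|\Upsilon_J\|_{L^1}\to\pi/2$. This gives $\limsup\Omega\mathcal R_n\le\pi\sup_\F m_{1/2}$.

\emph{Lower bound.} Consider even Schwartz probability densities $g$ on $\R$ with compact spectrum, $g(0)=0$ and $\int t^4g=R$. Their images under $t\mapsto t^2$ are dense in $\PR$. Indeed, finitely supported laws on $(0,\infty)$ with second moment $R$ are dense. Replace each atom $s^2$ of such a law by a multiple of
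\[
t^2\big\{\phi^2(l(t-s))+\phi^2(l(t+s))\big\},
\]
where $\phi$ is a kernel and $l$ is large, and correct the fourth moment by a dilation. Since $m_{1/2}$ is continuous on $\PR$, it suffices to show that
\begin{equation}\label{goal}
\liminf\Omega\mathcal R_n\ge\pi\int|t|g(t)\,dt
\end{equation}
whenever the image of $g$ lies in $\F$.

Fix $\eta>0$ and a Fej\'er kernel $K$ of period $2\pi$ and mean one, and put $\xi=(1+\eta)\Omega$. Let $G_0$ and $G_1$ be the images of $g(t)K(\xi t)\,dt$ and $g(t)K(\xi t+\pi)\,dt$. Because $g$ has compact spectrum, for large $n$ they are laws with second moment $R$. Both converge weakly to the image of $g$. Their difference contains only terms $g(t)\cos(j\xi t)$ with odd $j\ge1$, so it is a finite sum of waves. For small $\gamma$, Lemmas \ref{L8} and \ref{L2} give $F_0,F_1\in\F$ with $H(P_0,P_1)\to0$.

For $t\ge0$ put $\omega(t)=\min\{(t-\eta)_+,1/\eta\}$ and
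\[
\chi(t^2)=2\xi^{-1}\omega(t)\dist(\xi t,2\pi\mathbb Z).
\]
When $\xi\ge\pi/\eta$, the derivative in $t$ is at most $2t$ in absolute value, so $\chi$ is $1$-Lipschitz. Also $\sup|\chi|=O(1/\xi)$ and $L^{-2}=o(1/\xi)$. By \eqref{close} and the Riemann--Lebesgue lemma,
\[
\xi\|F_1-F_0\|_{L^1}\ge\xi\int\chi\,d(F_1-F_0)\longrightarrow2(1-\gamma)c_K\int\omega(|t|)g(t)\,dt.
\]
Here $c_K$ is the mean over a period of $\dist(x,2\pi\mathbb Z)\{K(x+\pi)-K(x)\}$, which tends to $\pi$ as the degree of $K$ grows. Apply the two-point bound. Then let $\gamma\to0$, let the degree of $K$ tend to infinity, and let $\eta\to0$. This proves \eqref{goal}.

Theorem \ref{T1} now gives $\mathcal R_n^*\asymp\mathcal R_n$. For $\F=\PR$, use $\sup m_{1/2}=R^{1/4}$.\qed

\subsubsection{Proof of Theorem \ref{T3}}

Put $\chi^\sharp(t)=\chi(t^2)$. By the Paley--Wiener--Schwartz theorem, the stated condition means that this bounded function has spectrum in $[-\Omega_\infty,\Omega_\infty]$.

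Suppose that it does. Let $\phi$ be an even real Schwartz function with $\phi(0)=1$ and spectrum in $[-\Omega_\infty,\Omega_\infty]$. Put $\chi_\eta(t)=\chi^\sharp((1-2\eta)t)\phi(\eta t)$. By the tightness of $\PR$,
\[
\sup_{F\in\PR}\int|\chi(z)-\chi_\eta(\sqrt z)|\,dF\to0\qquad(\eta\to0).
\]
The function $\chi_\eta$ has a bounded Fourier transform supported in $\{|\xi|\le(1-\eta)\Omega_\infty\}$. Take $\hat G$ from Lemma \ref{L6} with $\rho^3>1-\eta$. Since $|S_{F,d}-S_{F,0}|\le Cd\to0$, \eqref{sqrt} gives $E|\int\chi_\eta(\sqrt z)\,d(\hat G-F)|\to0$ uniformly in $F$. Letting $\eta\to0$ shows that the minimax risk tends to zero.

Suppose now that it does not. The Fourier transform of $\chi^\sharp$ is an even distribution, and it is not constant on $(\Omega_\infty,\infty)$. Indeed, the constant zero is excluded by hypothesis. A nonzero constant would make $\chi^\sharp$ the sum of a smooth function and a nonzero point mass. So there is a real $\vartheta\in C_c^\infty(\Omega_\infty,\infty)$ with $\int\vartheta=0$ on which this distribution does not vanish.

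With $\xi_n=0$, this $\vartheta$ defines a fixed wave $h_0$ with $\int\chi h_0\ne0$. Remark \ref{fixed} and Lemmas \ref{L8} and \ref{L2} give $F_0,F_1\in\F$ such that $H(P_0,P_1)\to0$, while $\int\chi\,d(F_1-F_0)$ has a nonzero limit. The two-point bound completes the proof.\qed

\section{Examples}\label{S5}

\begin{example}[Neighborhoods of parametric laws]
Let $0<R=m_2(F_*)<\infty$. Theorem \ref{T1} gives the critical intensity $n\log^3n$ in every neighborhood $\F$ of $F_*$. As $\F$ shrinks to $F_*$, the coefficient of $(\lambda/(n\log^3n))^{1/4}$ in Theorem \ref{T2} tends to $\pi(2\kappa)^{-1/2}\mathcal D$, where $\mathcal D=m_{1/2}(F_*)m_2(F_*)^{1/4}$. For three of the families in \cite{KS} the values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
$F_*$ & $\mathcal D$\\\hline
Gamma, scale $\alpha_1$, shape $\alpha_2$ & $\alpha_1\{\alpha_2(\alpha_2+1)\}^{1/4}\,\Gamma(\alpha_2+\frac12)/\Gamma(\alpha_2)$\\
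Weibull, scale $\alpha_1$, shape $\alpha_2$ & $\alpha_1\Gamma(1+\frac1{2\alpha_2})\,\Gamma(1+\frac2{\alpha_2})^{1/4}$\\
Log-normal, $\log V_1\sim\mathcal N(\alpha_1,\alpha_2^2)$ & $\exp(\alpha_1+\frac58\alpha_2^2)$
\end{tabular}
\end{center}
These constants describe nonparametric neighborhoods, not estimation within the parametric families.
\end{example}

\begin{example}[The critical intensity]
In Theorem \ref{T3}, $E\cos(\xi\sqrt{V_1})$ is uniformly consistently estimable exactly when $|\xi|\le\Omega_\infty$. Neither $Ee^{-sV_1}$ nor $E\cos(sV_1)$ is, for any fixed $s>0$, because $e^{-st^2}$ and $\cos(st^2)$ are not of exponential type.
\end{example}

\appendix
\section{Appendix}

For $w\in\Hp$ and $\zeta\in\overline\Hp$ put
\[
\mathcal K(w,\zeta)=\frac1{2\re\zeta}\log\left|\frac{w+\bar\zeta}{w-\zeta}\right|
=\frac1{4\re\zeta}\log\left(1+\frac{4\re w\,\re\zeta}{|w-\zeta|^2}\right),
\]
interpreted as $\re w/|w-\zeta|^2$ if $\re\zeta=0$. We use the Riesz and Herglotz representation theorems (see \cite{AG}). Every nonnegative superharmonic function on $\Hp$ equals $\int\mathcal K(w,\zeta)\,\nu(d\zeta)$ plus a nonnegative multiple of $\re w$, for a positive measure $\nu$ on $\overline\Hp$. This measure vanishes on open subsets of $\Hp$ where the function is harmonic.

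\begin{lemma}\label{A1}
The function $v$ exists, and $v=\int\mathcal K(\cdot,\zeta)\,\nu(d\zeta)$ for a compactly supported $\nu$ of mass $\kappa\in[4/(3\pi),27/32]$. Moreover, $v(w)/\re(1/w)\to\kappa$ as $|w|\to\infty$ in $\Hp$.
\end{lemma}

\begin{proof}
A multiple of the harmonic measure of $[-2i,2i]$ majorizes $(1-|w|^2)_+$. The lower semicontinuous regularization of the infimum of all superharmonic majorants is superharmonic. It is still a majorant, since the obstacle is continuous, so it is the least one. Poisson modification shows that it is harmonic for $|w|>1$.

The bound by the harmonic measure excludes the term in $\re w$ and confines the boundary part of $\nu$ to $[-2i,2i]$. Thus $\nu$ has compact support, and it is finite because $v(3)<\infty$. The limit follows because $\mathcal K(w,\zeta)/\re(1/w)\to1$ uniformly for bounded $\zeta$.

By the minimum principle, $v$ dominates the Poisson integral of $(1-u^2)_+$, which gives $\kappa\ge4/(3\pi)$. For $|w|\le1$ and $s=\re w\ge0$,
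\[
(1-|w|^2)\,|w+\tfrac12|^2\le\tfrac14(s+\tfrac54)^2\le\tfrac{27}{32}(s+\tfrac12).
\]
Hence $v\le\frac{27}{32}\re\frac1{w+1/2}$, which gives $\kappa\le27/32$.
\end{proof}

\begin{lemma}\label{A2}
For every $\kappa'>\kappa$ there are $k,\delta>0$ and a real rational function $\Theta$ such that
\[
|\Theta(w)|\le\exp\{-k(1+\delta-|w|^2)_+\}\quad(w\in\overline\Hp),\qquad
\Theta(w)=1-\frac{a_\Theta}w+O(|w|^{-2})\quad(w\to\infty),
\]
with $0<a_\Theta\le k\kappa'$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ such that $\rho=\sqrt{1+3\delta}$ satisfies $\rho^3\kappa<\kappa'$. The function $\rho^2v(w/\rho)\ge\rho^2-|w|^2$ is represented by a compactly supported measure $\nu'$ of mass $\rho^3\kappa$. Put $\eta=\delta/5$. By monotone convergence and compactness, for large $M$,
\[
\int\min\{\mathcal K(w+\eta,\zeta),M\}\,\nu'(d\zeta)>1+2\delta-|w+\eta|^2\ge1+\delta-|w|^2\qquad(w\in\overline\Hp,\ |w|\le2).
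\]
The truncated kernel is jointly continuous. So the strict inequality persists when $\nu'$ is replaced by a suitable weak approximation $k^{-1}\sum_j2\re\zeta_j\,\delta_{\zeta_j}$ of mass below $\kappa'$, with finitely many $\zeta_j\in\Hp$ and repetitions allowed. Averaging with the mirror image, we may take the list $(\zeta_j)$ to be invariant under conjugation. Then
\[
\Theta(w)=\prod_j\frac{w+\eta-\zeta_j}{w+\eta+\bar\zeta_j}
\]
is real, is bounded by one on $\overline\Hp$, and has the required properties with $a_\Theta=\sum_j2\re\zeta_j$.
\end{proof}

\begin{lemma}\label{A3}
The infimum of $\|\Upsilon_J\|_{L^1}$ over all kernels is $\pi/2$.
\end{lemma}

\begin{proof}
The least $L^1(\R)$ distance from $\sgn$ to an entire function of exponential type at most $s$ is $\pi/s$, and it is attained by an odd real function (see Vaaler \cite{Va}). This gives the lower bound.

For the upper bound fix $s<1$, and let $\Upsilon$ be half the extremal difference, so that $\|\Upsilon\|_{L^1}=\pi/(2s)$. Let $J_0$ be a kernel with spectrum in $[-s,s]$. Then $g=\Upsilon-\Upsilon_{J_0}$ is odd and integrable, with spectrum in $[-s,s]$. Let $\phi$ be an even real Schwartz function with compact spectrum and $\phi(0)=1$. For small $\eta$, the function $J=J_0-(g\,\phi(\eta\,\cdot))'$ is a kernel, and $\Upsilon_J=\Upsilon_{J_0}+g\,\phi(\eta\,\cdot)\to\Upsilon$ in $L^1$ as $\eta\to0$. Finally let $s\to1$.
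\end{proof}

\end{document}
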